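# Sharp adaptive estimation of the relative density, and an elbow at smoothness 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the relative density of a random variable $X$ with respect to a reference variable $X_0$, from two independent samples of sizes $n$ and $n_0$. We build a fully data-driven estimator by blockwise shrinkage of a histogram of grouped ranks. It satisfies an oracle inequality with leading constant arbitrarily close to one, for every square integrable relative density. We deduce that the minimax rate for smoothness $\alpha>0$ is $(n^{-1}+n_0^{-1})^{2\alpha/(2\alpha+1)}+n_0^{-\alpha}$. The rate known for $\alpha\ge1$ thus extends to $\alpha\ge 1/2$, and fails in general below this value. We also compute the exact asymptotic minimax risk on Sobolev balls on both sides of the elbow, and show that the same estimator attains it.

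**Keywords:** Relative density, two-sample problem, oracle inequality, exact minimax constant.

**AMS Subject Classification:** 62G05; 62G07; 62G30.

## 1. Introduction

**1.1. Statistical model.** Consider two populations, described by real random variables $X$ and $X_0$. We observe two independent i.i.d. samples $(X_l)_{1\le l\le n}$ and $(X_{0,l})_{1\le l\le n_0}$ of these variables. Let $F_0$ be the cumulative distribution function of $X_0$. The *relative density* $r$ is the density of $F_0(X)$ on $(0;1)$. When $X$ and $X_0$ have densities $f$ and $f_0$, it equals $(f/f_0)\circ F_0^{-1}$. We only assume that $F_0$ is continuous and that $r$ exists and belongs to $L^2((0;1))$. The loss is the squared $L^2$ norm $\|\cdot\|^2$.

**1.2. Motivation.** The relative density shows where two distributions differ, in a way which does not depend on the measurement scale. Up to a reflection, it is the derivative of the ROC curve. Handcock and Morris (1999) describe its uses. Kernel estimators were studied by Ćwik and Mielniczuk (1993) and Molanes-López and Cao (2008) for smooth $r$.

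The closest work is that of Chagny and Lacour (2015), whose adaptive result is, to our knowledge, the strongest available. They select a projection estimator $\tilde r$ and prove (their Theorems 2 and 3) that

$$\mathbb E\|\tilde r-r\|^2\le c\min_d\Big\{\|r-r_d\|^2+(2d+1)\Big(\frac1n+\frac{\|r\|^2}{n_0}\Big)\Big\}+C(r)\Big(\frac1n+\frac1{n_0}\Big).\tag{1}$$

Here $r_d$ is the Fourier sum of order $d$, the function $r$ is continuously differentiable, and $d$ is at most $(n\wedge n_0)/2$ and at most of order $n_0^{1/3}/\ln^{2/3}n_0$. They obtain the minimax rate $(n^{-1}+n_0^{-1})^{2\alpha/(2\alpha+1)}$ for smoothness $\alpha\ge1$, up to constants. For $\alpha<1$, their Remark 2 requires roughly $n\le n_0^{(2\alpha+1)/3}$.

In two neighbouring problems, the usual rate holds for every smoothness index. For the ratio $f/f_0$ on the original scale, this is proved on Hölder classes by Holzmann and Meister (2026). For the density of a single sample, Efromovich (2008) even obtains the exact constant of Pinsker (1980) adaptively. The relative density behaves differently, because the scale on which it is defined must also be estimated.

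**1.3. Contribution and overview.** Section 2 defines one estimator, for which Section 3 gives three results.

- Theorem 1 strengthens (1). No smoothness or boundedness of $r$ is needed, the constant $c$ becomes $1+\varepsilon$, and the oracle ranges over monotone linear filters. The remainder is explicit in terms of a modulus of continuity.
- Theorem 2 gives the minimax rate for all $\alpha>0$, with no link between $n$ and $n_0$. It contains a new term $n_0^{-\alpha}$.
- Theorem 3 gives the exact minimax constant whenever one of the two terms of the rate dominates. When they have the same order, we obtain the rate but not the constant.

The proofs are in Section 4.

## 2. The estimator

**2.1. Approximation spaces.** Let $e_k(u)=e^{2\pi \mathrm iku}$ and $\theta_k=\langle r,e_k\rangle$. For $f\in L^2((0;1))$, let $f_d=\sum_{|k|\le d}\langle f,e_k\rangle e_k$. We measure regularity by

$$\omega(f,h)=\inf\{\|f-s\|+h\|s'\|:\ s\text{ absolutely continuous on }[0;1]\}.$$

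This $K$-functional is equivalent to the $L^2$ modulus of continuity (DeVore and Lorentz, 1993, Chapter 6). It involves no periodicity.

The frequencies are grouped in blocks $B_j=\{k\in\mathbb Z:(j-1)^3<|k|\le j^3\}$, of cardinality $T_j\in[2j^2;6j^2]$. Let $P_j$ be the orthogonal projection on the real trigonometric polynomials with frequencies in $B_j$. We set

$$D=n\wedge n_0^{3/5},\qquad J=\lceil D^{1/3}\rceil,\qquad \sigma^2=\sigma^2(r)=\frac1n+\frac{\|r\|^2}{n_0}.$$

Note that $D\le J^3\le 8D$.

**2.2. A histogram of grouped ranks.** Let $\ell=\lceil n_0^{1/3}\rceil$, $m=\lfloor (n_0+1)/\ell\rfloor$ and $M=m\ell$. Keep the first $M-1$ observations of the reference sample. Their order statistics of ranks $\ell,2\ell,\dots,(m-1)\ell$ cut the real line into $m$ intervals. If $n_i$ is the number of $X_l$ in the $i$-th interval and $I_i=((i-1)/m;i/m]$, put

$$Y=\sum_{i=1}^m\frac{m\,n_i}{n}\mathbf 1_{I_i},\qquad \hat\sigma^2=\frac1n+\frac{\|Y\|^2}{n_0}.$$

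**2.3. Shrinkage and smoothing.** Let $S_t(y)=(1-t^2/\|y\|^2)_+\,y$, with $S_t(0)=0$, and let $\varepsilon_j=1/\ln(j+2)$. Let $A$ be the operator on $L^2((0;1))$ which multiplies $\cos(\pi k\,\cdot)$ by $\exp(-\pi^2k^2/(8n_0))$ for every $k\ge 0$. Equivalently, $A$ convolves the even 2-periodic extension of a function with the law $\mathcal N(0,1/(4n_0))$. The estimator is

$$\hat r=A\hat g,\qquad \hat g=1+\sum_{j=1}^JS_{\hat t_j}(P_jY),\qquad \hat t_j=(1+\varepsilon_j)\sqrt{T_j}\,\hat\sigma.\tag{2}$$

**Remark 1.** Partitions by order statistics of the reference sample were used by Wang et al. (2005) to estimate divergences. The rule defining $\hat g$ is a penalized blockwise Stein rule. This rule and its comparison with monotone oracles come from Cavalier and Tsybakov (2001); see Rigollet (2006) and Efromovich (2008) for densities. In our setting, $\hat g$ estimates $r\circ Q$ for a random change of variable $Q$. Grouping the ranks makes $Q'$ uniformly close to 1, which replaces the Taylor expansions behind (1). The operator $A$ is needed only for the exact constant below the elbow.

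## 3. Adaptive optimal estimation

**3.1. Optimality in the oracle sense.** Let $\Lambda$ be the set of nonincreasing sequences $(\lambda_k)_{k\ge1}$ in $[0;1]$ which vanish for $k>D$, and let

$$R(\lambda,r)=\sum_{k\ne0}\big\{(1-\lambda_{|k|})^2|\theta_k|^2+\sigma^2\lambda_{|k|}^2\big\}.$$

**Theorem 1.** *For every relative density $r\in L^2((0;1))$, all $n,n_0\ge1$ and every $\varepsilon>0$,*

$$\mathbb E\|\hat r-r\|^2\le(1+\varepsilon)\min_{\lambda\in\Lambda}R(\lambda,r)+C\,\omega(r,n_0^{-1/2})^2+C\Big(\frac1n+\frac1{n_0}\Big).\tag{3}$$

*The constant $C$ depends only on $\varepsilon$ and on an upper bound for $\|r\|$.*

The estimator depends on neither of these two quantities. The choice $\lambda_k=\mathbf 1_{k\le d}$ gives $R(\lambda,r)=\|r-r_d\|^2+2d\sigma^2$. If $r'\in L^2$, as in the proof of (1), then $\omega(r,n_0^{-1/2})^2\le\|r'\|^2/n_0$. In that case $\hat r$ satisfies (1) with $c=1+\varepsilon$ and with $d$ allowed up to $n\wedge n_0^{3/5}$.

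**3.2. Rates of convergence on Besov balls.** For $\alpha,L>0$, put $|f|_\alpha^2=\sum_k|2\pi k|^{2\alpha}|\langle f,e_k\rangle|^2$, and consider the sets of probability densities

$$\mathcal W(\alpha,L)=\{r:|r|_\alpha\le L\},\qquad \mathcal B(\alpha,L)=\{r:\|r-r_d\|\le L(d+1)^{-\alpha}\text{ for all }d\ge0\}.$$

The first is a periodic Sobolev ball. It is contained in the second, which is a ball of the periodic Besov space $B^\alpha_{2,\infty}$. The minimax risk is $\mathcal R(\mathcal F)=\inf_{\tilde r}\sup\mathbb E\|\tilde r-r\|^2$. The infimum is over all estimators based on the two samples, and the supremum is over all laws of $X$ and $X_0$ with $r\in\mathcal F$.

**Theorem 2.** *Let $\alpha,L>0$ and $\phi_{n,n_0}=(n^{-1}+n_0^{-1})^{2\alpha/(2\alpha+1)}+n_0^{-\alpha}$. There exist $c,C>0$, depending only on $(\alpha,L)$, such that for $n\wedge n_0$ large enough,*

$$c\,\phi_{n,n_0}\le\mathcal R(\mathcal W(\alpha,L))\le\mathcal R(\mathcal B(\alpha,L))\le\sup_{r\in\mathcal B(\alpha,L)}\mathbb E\|\hat r-r\|^2\le C\phi_{n,n_0}.$$

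The usual rate is therefore attainable if and only if $\alpha\ge1/2$ or $n=O(n_0^{\alpha+1/2})$. For $n=n_0$ and $\alpha<1/2$, the minimax rate is $n^{-\alpha}$. The first and last terms of (3) are then $o(n^{-\alpha})$, uniformly on the ball. Hence no estimator can satisfy (3) with a vanishing factor in front of the modulus of continuity.

**3.3. Exact minimax constants.** Define

$$\gamma_\alpha=(2\alpha+1)^{\frac1{2\alpha+1}}\Big(\frac{\alpha}{\pi(\alpha+1)}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad c_\alpha=\sup_{x>0}\frac{1-e^{-x}}{x^\alpha}\quad(\alpha<1),$$

$$\Psi_{n,n_0}=\gamma_\alpha\sup_{r\in\mathcal W(\alpha,L)}\big(L^2-|r|_\alpha^2\big)^{\frac1{2\alpha+1}}\Big(\frac1n+\frac{\|r\|^2}{n_0}\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Theorem 3.** *Write $\mathcal W=\mathcal W(\alpha,L)$ and let $n\wedge n_0\to\infty$.*

*(i) If $\alpha>1/2$, or if $\alpha\le1/2$ and $n/n_0^{\alpha+1/2}\to0$, then*

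$$\sup_{r\in\mathcal W}\mathbb E\|\hat r-r\|^2\sim\mathcal R(\mathcal W)\sim\Psi_{n,n_0}.$$

*(ii) If $\alpha<1/2$ and $n/n_0^{\alpha+1/2}\to\infty$, then*

$$\sup_{r\in\mathcal W}\mathbb E\|\hat r-r\|^2\sim\mathcal R(\mathcal W)\sim c_\alpha L^2(4n_0)^{-\alpha}.$$

The lower bounds in both theorems come from the following statement.

**Proposition 4.** *As $n\wedge n_0\to\infty$, the risk $\mathcal R(\mathcal W)$ is at least $1+o(1)$ times each of the following:*

*(a) $\Psi_{n,n_0}$, if $\alpha>1/2$;*

*(b) $\gamma_\alpha L^{2/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}$, for every $\alpha>0$;*

*(c) $c_\alpha L^2(4n_0)^{-\alpha}$, if $\alpha<1$.*

Part (b) is the one-sample Pinsker bound (see Efromovich, 2008), which we prove for completeness. The functions used for (c) are uniformly $\alpha$-Hölder and tend uniformly to 1. The elbow is thus not caused by unbounded densities. It comes from the error made in locating the median of $X_0$.

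**3.4. Influence of the two sample sizes.** In case (i), a least favourable function may spend part of the radius $L$ on raising the noise level $\sigma^2(r)$. Since $|r|_\alpha^2\ge(2\pi)^{2\alpha}(\|r\|^2-1)$, a maximization in $y=\|r\|^2-1$ leads to

$$y_*=\frac1{2\alpha+1}\Big(\frac{2\alpha L^2}{(2\pi)^{2\alpha}}-1-\frac{n_0}n\Big)_+.$$

If $y_*\le1/2$, the supremum defining $\Psi_{n,n_0}$ is attained at $1+\sqrt{2y_*}\cos(2\pi\,\cdot)$. Moreover, $\Psi_{n,n_0}\le\Psi_{n_0,n}$ when $n\le n_0$, because $\|r\|\ge1$. This agrees with the simulations of Chagny and Lacour (2015, Section 4.3), in which the reference sample matters more although the rate is symmetric.

## 4. Proofs

### 4.1. Preliminary notations and results

*4.1.1. Notations.* We write $N=n_0$ and $[Z]_p=(\mathbb E|Z|^p)^{1/p}$. For a random function $f$, $[f]_p$ stands for $[\|f\|]_p$. Constants $C$ may depend on a bound for $\|r\|$ and on fixed parameters such as $p,\alpha,L,\varepsilon$, but never on $n,N,j$.

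Let $\Pi_q$ be the projection on histograms with $q$ equal bins, and $\Pi=\Pi_m$. The definition of $\omega$, the Poincaré inequality on each bin and the definition of $A$ give

$$\omega(f,th)\le(1\vee t)\,\omega(f,h),\quad\|f-\Pi_qf\|\le\omega(f,1/q),\quad\|Af-f\|\le\omega(f,N^{-1/2}).\tag{4}$$

*4.1.2. Useful tools.* We use three moment inequalities, valid for $p\ge2$.

**(T1)** (Burkholder, 1973.) For real martingale differences $d_l$,

$$\Big[\sum d_l\Big]_p\le C\Big[\Big(\sum\mathbb E(d_l^2\mid\mathcal F_{l-1})\Big)^{1/2}\Big]_p+C\Big(\sum[d_l]_p^p\Big)^{1/p}.$$

**(T2)** If $Z_1,\dots,Z_n$ are independent centered vectors of a Hilbert space with $\|Z_l\|\le a$, then $[\sum Z_l]_p\le Ca\sqrt n$. This follows from the bounded differences inequality (McDiarmid, 1989).

**(T3)** (Whittle, 1960.) If $x$ is a vector of independent centered standard exponential variables and $H$ is a symmetric matrix, then $[x^\top Hx-\operatorname{tr}H]_p\le C\|H\|_{\rm HS}$.

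We also need two deterministic properties of $S_t$:

$$\|S_t(y)-S_{t'}(y')\|\le2\|y-y'\|+2|t-t'|,\tag{5}$$

$$\|S_t(\theta+\xi)-\theta\|\le\min(\|\theta\|,2t)+2(\|\xi\|-t)_+.\tag{6}$$

Indeed, $F=\mathrm{id}-S_t$ is the identity on the ball of radius $t$, and the inversion $y\mapsto t^2y/\|y\|^2$ outside. So $F$ is 1-Lipschitz and bounded by $t$. Together with $\|\partial_tS_t(y)\|\le2$, this gives (5). If $\xi'$ is the projection of $\xi$ on that ball, then $S_t(\theta+\xi')-\theta=F(\xi')-F(\theta+\xi')$, and (6) follows from (5).

*4.1.3. The random change of variable.* The estimator depends only on ranks. For the upper bounds we may therefore assume that $X_0$ is uniform on $(0;1)$ and that $X$ has density $r$.

Let $U_{(1)}<\dots<U_{(M-1)}$ be the retained reference observations, with $U_{(0)}=0$ and $U_{(M)}=1$. Let $Q_*$ be continuous and affine on each $I_i$, with $Q_*(i/m)=U_{(i\ell)}$. By the exponential representation of uniform spacings, we can write

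$$Q_*'=G/\bar G,\qquad G=\sum_iG_i\mathbf 1_{I_i},\qquad\bar G=\int_0^1G,$$

where the $G_i$ are the means of disjoint groups of $\ell$ independent standard exponential variables. We denote by $\mathbb E_G$ the expectation given these $M$ variables.

Let $\delta=N^{-1/7}/2$ and $\Omega=\{\|Q_*'-1\|_\infty\le\delta\}$. This event holds when all $|G_i-1|\le\delta/4$. Hence Bernstein's inequality gives $\mathbb P(\Omega^c)\le2m\exp(-cN^{1/21})$. Since $Q_*'\le m$, all moments of $\|Q_*'\|_\infty$ are bounded.

Set $Q=Q_*$ on $\Omega$ and $Q=\mathrm{id}$ on $\Omega^c$. The norm $\|Q_*-\mathrm{id}\|_\infty$ exceeds the Kolmogorov statistic of the retained sample by at most $1/(M-1)$. The inequality of Dvoretzky et al. (1956) thus yields

$$\mathbb E\|Q-\mathrm{id}\|_\infty^2\le C/N.\tag{7}$$

If $Q_0,Q_1$ are piecewise smooth increasing homeomorphisms of $[0;1]$, or of a circle, with derivatives at least $1/2$, then

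$$\|f\circ Q_1\|\le\sqrt2\|f\|,\qquad\|s\circ Q_1-s\circ Q_0\|\le\sqrt2\|Q_1-Q_0\|_\infty\|s'\|.\tag{8}$$

The first bound is a change of variables. The second follows from the first by differentiating along $(1-t)Q_0+tQ_1$. Splitting $f=(f-s)+s$, we obtain, with a numerical constant $C$,

$$\omega(f\circ Q,h)\le\sqrt2\,\omega(f,h),\qquad[f\circ Q-f]_2\le C\omega(f,N^{-1/2}).\tag{9}$$

The conditional mean of the histogram is $\bar Y=\mathbb E_GY=Q_*'\,\Pi(r\circ Q_*)=\Pi(Q_*'\,r\circ Q_*)$. Thus $\|\bar Y\|^2\le\|Q_*'\|_\infty\|r\|^2$, and $[\bar Y]_p\le C$ for every $p$.

Finally, let $\beta_k=\sin(\pi k/m)/(\pi k/m)$, with $\beta_0=1$. Then $|\int_{I_i}e_k|=|\beta_k|/m$. For a deterministic function $c$ which is constant on each $I_i$, this gives

$$\mathbb E|\langle c\,(G-1),e_k\rangle|^2=\beta_k^2\|c\|^2/M.\tag{10}$$

### 4.2. Proof of Theorem 1

Put $g=r\circ Q$, $b=\Pi r$ and $\eta=Y-\bar Y$. The proof rests on the decomposition

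$$Y=g+W+\Delta,\qquad W=b\,(G-1)+\eta,\qquad\Delta=\bar Y-g-b\,(G-1).\tag{11}$$

As $r$ may be unbounded, we replace $b$ in block $j$ by $b_j=\Pi\Pi_{q_j}r$, where $q_j=\lceil j^{7/4}\rceil$. This function is a density, and

$$1\le\|b_j\|\le\|r\|,\qquad\|b_j\|_\infty^2\le q_j\|r\|^2,\qquad\|b-b_j\|\le\omega(r,j^{-7/4}).$$

Define

$$\xi_j=P_j\big(b_j(G-1)+\eta\big),\quad\tau_j^2=T_j\Big(\frac1n+\frac{\|b_j\|^2}N\Big),\quad\tilde\tau_j^2=T_j\Big(\frac1n+\frac{\|b_j+W\|^2}N\Big),$$

so that $T_j\sigma^2/\|r\|^2\le\tau_j^2\le T_j\sigma^2$. With $t_j=(1+\varepsilon_j)\tilde\tau_j$, set

$$\Phi(f)=1+\sum_{j\le J}S_{t_j}(P_jf+\xi_j),\qquad\mathcal E=\omega(r,N^{-3/5})^2+\frac1N\sum_{j\le J}j^2\omega(r,j^{-7/4})^2+\sigma^2.$$

The next two lemmas are proved below.

**Lemma 5.** *We have $\mathbb E\|\Delta\|^2\le C\mathcal E$ and $\mathbb E\|\hat g-\Phi(g)\|^2\le C\mathcal E$.*

**Lemma 6.** *Let $j\le J$ and $u_j=\big|\|\xi_j\|-\tau_j\big|+2|\tilde\tau_j-\tau_j|$. For every $p\ge2$ and every deterministic unit vector $v$ in the range of $P_j$,*

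$$[u_j]_p\le C\tau_jj^{-1/8},\qquad[\langle\xi_j,v\rangle]_2\le C\tau_jj^{-1/8}.$$

Let $x_j=(\|\xi_j\|-t_j)_+$. Then $x_j\le(u_j-\varepsilon_j\tau_j)_+$, and Lemma 6 with $p=32$ gives

$$\sum_{j\le J}\mathbb Ex_j^2\le\sum_{j\le J}\frac{\mathbb Eu_j^{32}}{(\varepsilon_j\tau_j)^{30}}\le C\sigma^2\sum_{j\ge1}j^{-2}\varepsilon_j^{-30}\le C\sigma^2.\tag{12}$$

We first bound the risk of $\Phi(r)$. Put $a_j=\|P_jr\|$, $L_j=\|S_{t_j}(P_jr+\xi_j)-P_jr\|$ and

$$h_j^2=\frac{a_j^2\tau_j^2}{a_j^2+\tau_j^2}=\min_{\mu\in\mathbb R}\{(1-\mu)^2a_j^2+\mu^2\tau_j^2\}.$$

We claim that

$$[L_j]_2\le(1+C\sqrt{\varepsilon_j})\,h_j+2[x_j]_2.\tag{13}$$

If $a_j^2<\varepsilon_j\tau_j^2$, then $a_j^2\le(1+\varepsilon_j)h_j^2$, and (13) follows from (6).

Otherwise $h_j^2\ge\varepsilon_j\tau_j^2/2$. Let $v=P_jr/a_j$. Since $T_j\ge2$, the range of $P_j$ contains a vector $\xi'\perp v$ with

$$\|\xi'\|=\tau_j,\qquad\|\xi_j-\xi'\|\le\big|\|\xi_j\|-\tau_j\big|+2|\langle\xi_j,v\rangle|.$$

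By orthogonality, $\|S_{\tau_j}(P_jr+\xi')-P_jr\|=h_j$. So (5) gives $L_j\le h_j+2u_j+4|\langle\xi_j,v\rangle|+2\varepsilon_j\tau_j$. As $j^{-1/8}\le C\varepsilon_j$, Lemma 6 yields $[L_j]_2\le h_j+C\varepsilon_j\tau_j$, which proves (13).

Now let $\lambda\in\Lambda$ and $j\ge2$. In the minimum defining $h_j^2$, take for $\mu$ the largest value of $\lambda_{|k|}$ on $B_j$. By monotonicity,

$$h_j^2\le\sum_{k\in B_j}(1-\lambda_{|k|})^2|\theta_k|^2+\frac{T_j}{T_{j-1}}\sigma^2\sum_{k\in B_{j-1}}\lambda_{|k|}^2.$$

We have $T_j/T_{j-1}\to1$ and $\varepsilon_j\to0$. Any fixed number of initial blocks contributes at most $C\sigma^2$, because $h_j^2\le T_j\sigma^2$. Also, $\lambda$ vanishes beyond $J^3$. Therefore (12) and (13) give

$$\mathbb E\|\Phi(r)-r\|^2=\sum_{j\le J}\mathbb EL_j^2+\sum_{|k|>J^3}|\theta_k|^2\le(1+\varepsilon/2)R(\lambda,r)+C\sigma^2.$$

Since $A$ is a contraction, (4) and (5) imply

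$$\|\hat r-r\|\le\|\Phi(r)-r\|+2\|g-r\|+\|\hat g-\Phi(g)\|+\omega(r,N^{-1/2}).$$

By (4), $\omega(r,j^{-7/4})^2\le(1+Nj^{-7/2})\omega(r,N^{-1/2})^2$, whence $\mathcal E\le C\omega(r,N^{-1/2})^2+\sigma^2$. We conclude with (9), Lemma 5 and the inequality $(x+y)^2\le(1+t)x^2+(1+1/t)y^2$ for small $t$. □

*4.2.1. Proof of Lemma 5.* Let $w=\omega(r,N^{-3/5})$. By (4) and (9), $\omega(r,1/m)\le Cw$ and $\mathbb E\|g-r\|^2\le CN^{1/5}w^2$. On $\Omega$ we have $G=\bar GQ'$, so

$$\Delta=(\Pi g-g)+(Q'-1)\,\Pi(g-r)+(1-\bar G)\,Q'b.$$

Thus $\|\Delta\|\le Cw+\delta\|g-r\|+C|\bar G-1|$ on $\Omega$. Here $\delta^2N^{1/5}\le1$ and $\mathbb E(\bar G-1)^2=1/M$. On $\Omega^c$, we use $[\Delta]_4\le C$ and the Cauchy–Schwarz inequality. This proves $\mathbb E\|\Delta\|^2\le C(w^2+1/N)$.

Next, by (11) and the triangle inequality,

$$P_jY-(P_jg+\xi_j)=P_j\Delta+P_j\big((b-b_j)(G-1)\big),$$

$$|\hat t_j-t_j|\le2\sqrt{T_j/N}\,\|Y-b_j-W\|\le2\sqrt{T_j/N}\,\big(\|\Delta\|+\|g-r\|+\|r-b\|+\|b-b_j\|\big).$$

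We apply (5) and (10), and sum over $j$:

$$\mathbb E\|\hat g-\Phi(g)\|^2\le C\,\mathbb E\|\Delta\|^2+C\frac{J^3}NN^{1/5}w^2+\frac CN\sum_{j\le J}T_j\|b-b_j\|^2.$$

This is at most $C\mathcal E$, since $J^3\le8N^{3/5}$. □

*4.2.2. Proof of Lemma 6.* We may assume $p\ge4$. Write $T=T_j$ and $\tau=\tau_j$, and recall that $j^3\le8(n\wedge N^{3/5})$.

*The threshold.* Minkowski's inequality and $[G_i-1]_p\le C\ell^{-1/2}$ give $[b(G-1)]_p^2\le C/\ell$. By (T2), $[\eta]_p^2\le Cm/n$. So $[W]_p\le C\sqrt m\,\sigma$, and

$$[\tilde\tau_j-\tau]_p\le\sqrt{T/N}\,[W]_p\le C\tau N^{-1/6}\le C\tau j^{-1/8}.$$

*The reference sample.* The vector $\zeta=P_j(b_j(G-1))$ is the image of the $M$ centered exponential variables by a linear map $\Gamma$, with

$$\|\Gamma\|_{\rm op}^2\le\frac{\|b_j\|_\infty^2}M\le C\tau^2j^{-1/4},\qquad\|\Gamma\|_{\rm HS}^2=\mathbb E\|\zeta\|^2=\frac{\|b_j\|^2}M\sum_{k\in B_j}\beta_k^2\le C\tau^2.$$

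We apply (T3) to $\Gamma^*\Gamma$, whose Hilbert–Schmidt norm is at most $\|\Gamma\|_{\rm op}\|\Gamma\|_{\rm HS}$. On $B_j$, we have $1-\beta_k^2\le CN^{-2/15}\le Cj^{-1/8}$. Also $|N/M-1|\le CN^{-2/3}$. Hence, for every $p$,

$$\big[\|\zeta\|^2-T\|b_j\|^2/N\big]_p\le C\tau^2j^{-1/8},\qquad[\zeta]_p\le C\tau.\tag{14}$$

*The other sample.* Write $P_j\eta=\sum_{l\le n}Z_l$, where $Z_l=n^{-1}P_j(m\mathbf 1_{I_{i(l)}}-\bar Y)$ and $i(l)$ is the index of the interval containing $X_l$. Given $G$, the $Z_l$ are i.i.d. and centered, with

$$\|Z_l\|\le\frac{2\sqrt T}n,\qquad n\,\mathbb E_G\|Z_1\|^2=\frac1n\Big(\sum_{k\in B_j}\beta_k^2-\|P_j\bar Y\|^2\Big).$$

For $v$ in the range of $P_j$, we have $\|v\|_\infty\le\sqrt T\|v\|$. As in Birgé and Massart (1997), it follows that

$$\mathbb E_G\langle Z_l,v\rangle^2\le n^{-2}\int(\Pi v)^2\bar Y\le n^{-2}\sqrt T\,\|\bar Y\|\,\|v\|^2.\tag{15}$$

Together with the bound on $\|\Gamma\|_{\rm op}$, this proves the second assertion of the lemma.

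Let $V_l=\zeta+Z_1+\dots+Z_l$. Then

$$\|\xi_j\|^2=\|\zeta\|^2+n\,\mathbb E_G\|Z_1\|^2+\sum_l\big(\|Z_l\|^2-\mathbb E_G\|Z_l\|^2\big)+2\sum_l\langle V_{l-1},Z_l\rangle.$$

The second term differs from $T/n$ by at most $C\tau^2j^{-1/8}$ in $L^p$, because $[\bar Y]_{2p}\le C$. The third has $L^p$ norm at most $CTn^{-3/2}\le C\tau^2n^{-1/2}$, by (T2).

For the last term, we work given $G$. By (T2), the conditional $L^p$ norm of $V_l$ is at most $\|\zeta\|+C\tau$. By (T1), (15) and Minkowski's inequality, that of $\sum_l\langle V_{l-1},Z_l\rangle$ is at most

$$C(\|\zeta\|+\tau)\,\tau\,\big(T^{-1/4}\|\bar Y\|^{1/2}+n^{1/p-1/2}\big).$$

We integrate in $G$ with the Cauchy–Schwarz inequality, and again obtain the bound $C\tau^2j^{-1/8}$. With (14), this gives $[\|\xi_j\|^2-\tau^2]_p\le C\tau^2j^{-1/8}$. It remains to use $|x-\tau|\le|x^2-\tau^2|/\tau$ for $x\ge0$. □

### 4.3. Proof of Theorem 2

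Let $r\in\mathcal B(\alpha,L)$, so that $\|r\|^2\le1+L^2$. Let $0<a\le\alpha$ with $a<1$. Summing over dyadic ranges of frequencies, and then taking $d=\lceil1/h\rceil$, we get

$$\|r_d'\|\le Cd^{1-a},\qquad\omega(r,h)\le Ch^a\quad(0<h\le1).\tag{16}$$

Thus $\omega(r,N^{-1/2})^2$ is $O(N^{-\alpha})$ if $\alpha<1$, and is $o(N^{-2\alpha/(2\alpha+1)})$ if $\alpha>1/2$.

The upper bound follows from Theorem 1 with $\lambda_k=\mathbf 1_{k\le d}$ and $d=\lfloor(n\wedge N)^{1/(2\alpha+1)}\wedge N^{1/2}\rfloor\le D$. The lower bound follows from Proposition 4(a) if $\alpha>1/2$, and from parts (b) and (c) if $\alpha\le1/2$. □

### 4.4. Proof of Theorem 3

If $n=o(N)$, then $\Psi_{n,N}$ is equivalent to the quantity in Proposition 4(b). So that proposition contains all the required lower bounds, and we prove the upper bounds.

We recall Pinsker's computation. For $B>0$, define $K$ and $\mu_k$ by

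$$\frac{2\alpha(2\pi)^{2\alpha}}{(\alpha+1)(2\alpha+1)}\sigma^2K^{2\alpha+1}=B,\qquad\mu_k=\big(1-(|k|/K)^\alpha\big)_+.\tag{17}$$

As $\sigma\to0$, Riemann sums give

$$\sigma^2\sum_{k\ne0}\mu_k\sim\frac B{(2\pi K)^{2\alpha}}+\sigma^2\sum_{k\ne0}\mu_k^2\sim\gamma_\alpha B^{\frac1{2\alpha+1}}\sigma^{\frac{4\alpha}{2\alpha+1}},\qquad\sigma^2\sum_{k\ne0}\frac{|2\pi k|^{2\alpha}\mu_k}{1-\mu_k}\to B.\tag{18}$$

*Case (i).* By (16), the remainder terms of (3) are $o(\Psi_{n,N})$, uniformly on $\mathcal W$. Consider any sequence of sample sizes and of functions $r\in\mathcal W$. The set $\mathcal W$ is compact in $L^2$, so along a subsequence $r\to r_*\in\mathcal W$. Then $\sigma(r)\sim\sigma(r_*)$.

Fix $\varepsilon>0$ and let $B=L^2-|r_*|_\alpha^2+\varepsilon$. The Fourier coefficients converge, so there is a fixed $d$ such that eventually $\sum_{|k|>d}|2\pi k|^{2\alpha}|\theta_k|^2\le B$. Take $\lambda_k=1$ for $k\le d$ and $\lambda_k=\mu_k$ for $k>d$. Our assumptions imply $K=o(n\wedge\sqrt N)$, so eventually $\lambda\in\Lambda$. By (18),

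$$R(\lambda,r)\le2d\sigma^2+(1+o(1))\gamma_\alpha B^{\frac1{2\alpha+1}}\sigma(r_*)^{\frac{4\alpha}{2\alpha+1}}\le\big(1+C'\varepsilon^{\frac1{2\alpha+1}}+o(1)\big)\Psi_{n,N},$$

where $C'$ depends only on $(\alpha,L)$. We apply Theorem 1 and let $\varepsilon\to0$.

*Case (ii).* Here $\sqrt N\sigma^2=o(N^{-\alpha})$. By (16), uniformly on $\mathcal W$,

$$\mathcal E\le C\big(N^{-6\alpha/5}+N^{-2/5-7\alpha/10}\big)+\sigma^2=o(N^{-\alpha}).$$

Fix $a\ge1$ and let $d=\lceil a\sqrt N\rceil$, which is eventually at most $D$. Inequality (6) is deterministic, so it applies to the random function $g$:

$$\|\Phi(g)-g\|^2\le\Big(1-\int g\Big)^2+8\sum_{j:(j-1)^3<d}t_j^2+2\|g-g_d\|^2+8\sum_{j\le J}x_j^2.$$

By (11), $1-\int g=\int\Delta+\int b(G-1)$. The first term therefore has mean at most $C\mathcal E$. The second and the fourth have mean at most $Cd\sigma^2$, by Lemma 6 and (12). For the third, $r_d\circ Q$ is absolutely continuous and takes the same value at 0 and 1. Hence, by (16),

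$$\|g-g_d\|\le\|(r-r_d)\circ Q\|+\frac{\|(r_d\circ Q)'\|}{2\pi d}\le Cd^{-\alpha},$$

with $C$ independent of $a$. As $a$ is arbitrary, Lemma 5 gives $\sup_{\mathcal W}\mathbb E\|\hat g-g\|^2=o(N^{-\alpha})$. Since $\|\hat r-r\|\le\|\hat g-g\|+\|Ag-r\|$, the following lemma ends the proof. □

**Lemma 7.** *If $\alpha<1$, then $\sup_{r\in\mathcal W}\mathbb E\|A(r\circ Q)-r\|^2\le(1+o(1))\,c_\alpha L^2(4N)^{-\alpha}$.*

*4.4.1. Proof of Lemma 7.* Write $r=1+\sum_{k\ge1}z_k\sqrt2\cos(\pi k\,\cdot)$. Minimize $\|r-s\|^2+h^2\|s'\|^2$, first over all absolutely continuous $s$, then over the periodic ones only. Comparing the two minima gives

$$\sum_{k\ge1}z_k^2\frac{(\pi kh)^2}{1+(\pi kh)^2}\le\sum_k|\theta_k|^2\frac{(2\pi kh)^2}{1+(2\pi kh)^2}.$$

Integration against $h^{-2\alpha-1}dh$ on $(0;\infty)$ yields $\sum(\pi k)^{2\alpha}z_k^2\le L^2$.

Fix $a>1$, and let $s$ be the part of the cosine series with $\sqrt N/a<\pi k\le a\sqrt N$. Then

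$$\omega(r-s,N^{-1/2})\le LN^{-\alpha/2}(a^{-\alpha}+a^{\alpha-1}),\qquad\|s\|+N^{-1/2}\|s'\|\le(1+a)a^\alpha LN^{-\alpha/2},$$

$$\|s\|^2-\|As\|^2\le\sum_kz_k^2\big(1-e^{-(\pi k)^2/(4N)}\big)\le c_\alpha L^2(4N)^{-\alpha}.$$

The map $f\mapsto A(f\circ Q)-f$ is linear. By (4) and (9), $[A(f\circ Q)-f]_2\le C\omega(f,N^{-1/2})$ with a numerical constant. We apply this to $f=r-s$, and the next lemma to a multiple of $s$. Letting $N\to\infty$, then $a\to\infty$, proves the result. □

**Lemma 8.** *Uniformly over cosine polynomials $s$ with $\|s\|+N^{-1/2}\|s'\|\le1$,*

$$\mathbb E\|A(s\circ Q)-s\|^2\le\|s\|^2-\|As\|^2+o(1).$$

*4.4.2. Proof of Lemma 8.* We work on the circle $\mathbb R/2\mathbb Z$ with normalized measure. The function $s$ is even, and we extend $Q-\mathrm{id}$ as an odd 2-periodic function. With $\bar s=\mathbb E(s\circ Q)$,

$$\mathbb E\|A(s\circ Q)-s\|^2=\|s\|^2-2\langle\bar s,As\rangle+\mathbb E\|A(s\circ Q)\|^2.\tag{19}$$

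*The quadratic term.* For fixed $z$, the maps $Q(\cdot+z)$ and $Q(\cdot)+z$ differ by at most $\delta|z|$. We apply (8) and average over $z\sim\mathcal N(0,1/(4N))$, which gives $\|A(s\circ Q)-(As)\circ Q\|\le C\delta$. Moreover $\|(As)\circ Q\|^2\le\|As\|^2/(1-\delta)$. So the last term of (19) is at most $\|As\|^2+o(1)$.

*The cross term.* For $u\in[0;1]$,

$$\bar G\,(Q_*(u)-u)=\sum_i(G_i-1)\big(|I_i\cap[0;u]|-u/m\big).$$

This is a linear combination of $M$ centered exponential variables, with coefficients bounded by $1/M$. Its variance is $(u(1-u)+O(1/m))/M$.

For $u\in[-1;1]$, let $v(u)=|u|(1-|u|)\le1/4$, and let $H_u$ be the distribution function of $\sqrt N(Q(u)-u)$. Along any sequence $u_N\to u$, the central limit theorem shows that $H_{u_N}$ converges to the distribution function of $\mathcal N(0,v(u))$. By (7), the tails are bounded by $C/(1+y^2)$, so the convergence holds in $L^1(\mathbb R)$. By compactness, the $L^1$ distance from $H_u$ to the distribution function of $\mathcal N(0,v(u))$ tends to 0 uniformly in $u$.

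Fix $\varepsilon>0$. Choose finitely many smooth functions $\chi_i$ on the circle with $\sum\chi_i^2=1$, and numbers $v_i\in[0;1/4]$ with $|\sqrt v-\sqrt{v_i}|\le\varepsilon$ on the support of $\chi_i$. Let $H^i$ be the distribution function of $\mathcal N(0,v_i)$, and let $A_i$ be the convolution with $\mathcal N(0,v_i/N)$. Then

$$\bar s(u)-A_is(u)=N^{-1/2}\int s'(u+y/\sqrt N)\,(H^i-H_u)(y)\,dy.$$

For $N$ large and $u$ in the support of $\chi_i$, we have $\int|H^i-H_u|\le2\varepsilon$ and $|H^i-H_u|(y)\le C/(1+y^2)$. The Cauchy–Schwarz inequality and an integration in $u$ give

$$\sum_i\|\chi_i(\bar s-A_is)\|^2\le C\varepsilon\|s'\|^2/N\le C\varepsilon,$$

with a numerical constant $C$.

Each $\chi_i$ is Lipschitz, so multiplication by $\chi_i$ commutes with $A$ and $A_i$ up to operators of norm $O(N^{-1/2})$. Since $v_i\le1/4$, the Fourier multipliers of $A_i$ are at least those of $A$, and the latter are positive. Consequently,

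$$\langle\bar s,As\rangle=\sum_i\langle\chi_i\bar s,\chi_iAs\rangle\ge\sum_i\langle A_i(\chi_is),A(\chi_is)\rangle-C\sqrt\varepsilon-o(1)\ge\sum_i\|A(\chi_is)\|^2-C\sqrt\varepsilon-o(1).$$

The last sum equals $\|As\|^2+o(1)$. We insert this in (19) and let $\varepsilon\to0$. □

### 4.5. Proof of Proposition 4

*4.5.1. A common prior for (a) and (b).* We follow the approach of Belitser and Levit (1995) to Pinsker's bound, and scale the prior by the local noise level, as in heteroscedastic regression (Efromovich and Pinsker, 1996).

We use the matrix van Trees inequality (Van Trees, 1968; see also Gill and Levit, 1995). Suppose that the observations have smooth positive densities on a compact set, indexed by $\vartheta$ in a box, with information matrix $\mathcal I(\vartheta)$. Suppose that the prior has a $C^1$ density vanishing on the boundary, with finite information matrix $\mathcal I_0$. Then every estimator satisfies, in the order of symmetric matrices,

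$$\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top\succeq\big(\mathbb E\,\mathcal I(\vartheta)+\mathcal I_0\big)^{-1}.\tag{20}$$

For (a), fix a density $r_*$ which is a strictly positive trigonometric polynomial with $|r_*|_\alpha<L$. Put $\sigma=\sigma(r_*)$ and $\rho=(r_*/n+r_*^2/N)^{1/2}/\sigma$. The function $\rho^2$ is a convex combination of $r_*$ and $r_*^2/\|r_*\|^2$. Thus $\|\rho\|=1$, and $1/\rho$ and each derivative of $\rho$ are bounded uniformly in $n,N$. For (b), put instead $r_*=\rho=1$ and $\sigma^2=1/n$.

Fix $0<B<L^2-|r_*|_\alpha^2$ and $\varepsilon\in(0;1)$, and define $K$ by (17). Let $(\varphi_a)$ be the functions $\sqrt2\cos(2\pi k\,\cdot)$ and $\sqrt2\sin(2\pi k\,\cdot)$ with frequency $k=k(a)\in[\varepsilon K;K)$. Set

$$\psi_a=\rho\varphi_a-\int\rho\varphi_a,\qquad r^\vartheta=r_*+\sum_a\vartheta_a\psi_a,\qquad\vartheta_a=\sigma\Big(\frac{\mu_{k(a)}}{1-\mu_{k(a)}}\Big)^{1/2}\zeta_a.$$

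The $\zeta_a$ are i.i.d. and centered with variance 1. Their density is smooth and compactly supported, with Fisher information at most $1+\varepsilon$; a rescaled smooth truncation of the Gaussian density will do. On the supporting box, $|\vartheta_a|\le C\sigma$, and $\sigma\asymp K^{-\alpha-1/2}$.

We check that $\mathbb P(|r^\vartheta|_\alpha\le L)\to1$. The Fourier coefficients of $\rho$ decrease faster than any power, uniformly in $n,N$. Expanding $\rho$ therefore gives, uniformly in $a$ and in $z\in\operatorname{span}(\varphi_a)$,

$$\|\psi_a\|\to1,\qquad|\psi_a|_\alpha\sim(2\pi k(a))^\alpha,\qquad|\rho z|_\alpha\le CK^\alpha\|z\|.$$

By (18), the quadratic form $|r^\vartheta-r_*|_\alpha^2$ has mean at most $B+o(1)$. Its matrix has size at most $2K$ and operator norm at most $CK^{2\alpha}$, so its variance is at most $C\sigma^4K^{4\alpha+1}=O(1/K)$. Its cross term with the fixed polynomial $r_*$ is at most $C\|r^\vartheta-r_*\|=o(1)$. The claim follows.

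In each of the cases (a) and (b), we construct below a model with two properties:

- $\mathcal I(\vartheta)\preceq(1+\varepsilon)\sigma^{-2}\,\mathrm{Id}$ on the whole box, for $n\wedge N$ large;
- the event $\mathcal G$ that the relative density equals $r^\vartheta$ and lies in $\mathcal W$ has prior probability tending to 1.

Given an estimator $\tilde r$, let $r^{\hat\vartheta}$ be its projection on the compact convex set $\{r^\vartheta:\vartheta\text{ in the box}\}$. The squared diameter of this set is at most $CK\sigma^2$. By the first property, the right side of (20) dominates the diagonal matrix with entries $\sigma^2\mu_{k(a)}/(1+\varepsilon)$. Taking the trace against the Gram matrix of $(\psi_a)$, we obtain

$$\sup_{\mathcal W}\mathbb E\|\tilde r-r\|^2\ge\mathbb E\big[\|r^{\hat\vartheta}-r^\vartheta\|^2\mathbf 1_{\mathcal G}\big]\ge\frac{\sigma^2}{1+\varepsilon}\sum_a\mu_{k(a)}\|\psi_a\|^2-o(K\sigma^2).$$

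The omitted frequencies account for at most $2\varepsilon K\sigma^2$ in the first sum of (18). Letting $\varepsilon\to0$ and $B\to L^2-|r_*|_\alpha^2$, we get

$$\mathcal R(\mathcal W)\ge(1+o(1))\,\gamma_\alpha\big(L^2-|r_*|_\alpha^2\big)^{\frac1{2\alpha+1}}\sigma^{\frac{4\alpha}{2\alpha+1}}.\tag{21}$$

*4.5.2. Proof of (a).* Write $r=r^\vartheta$. On the box,

$$\|r-r_*\|_\infty\le CK^{1/2-\alpha}\to0,\qquad\|r'\|\le C(1+K^{1-\alpha}).$$

So $r$ is eventually a density bounded away from 0. We choose the scale on which the pooled law is uniform, a classical device for rank statistics (see Behnen and Neuhaus, 1989). Let

$$\kappa=\frac n{n+N},\qquad q=\kappa r+1-\kappa,\qquad H(u)=\int_0^uq,$$

and give $X$ and $X_0$ the densities $f=(r/q)\circ H^{-1}$ and $f_0=(1/q)\circ H^{-1}$. Then $F_0=H^{-1}$, the relative density is $r$, and $\kappa f+(1-\kappa)f_0=1$.

A dot denotes the derivative in $\vartheta$ in a direction $(z_a)$. Let $z=\sum z_a\varphi_a$, so that $\dot r=\rho z-\int\rho z$, and let $y(u)=\int_0^u\dot r$. The difference $Z=f-f_0$ satisfies

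$$\dot f=(1-\kappa)\dot Z,\qquad\dot f_0=-\kappa\dot Z,\qquad\dot Z\circ H=\frac{\dot r-\kappa r'y/q}{q^2}.$$

The information in this direction is therefore exactly

$$n\int\frac{\dot f^2}f+N\int\frac{\dot f_0^2}{f_0}=\frac{nN}{n+N}\int\frac{\dot Z^2}{ff_0}=\int_0^1\frac{(\dot r-\kappa r'y/q)^2}{r/n+r^2/N}.\tag{22}$$

The frequencies of $z$ are at least $\varepsilon K$. By the Cauchy–Schwarz inequality, its antiderivative with mean zero is bounded by $CK^{-1/2}\|z\|$. An integration by parts gives $|\int\rho z|+\|y\|_\infty\le CK^{-1/2}\|z\|$. Since $\alpha>1/2$, it follows that

$$\|\dot r-\kappa r'y/q-\rho z\|\le C(K^{-1/2}+K^{1/2-\alpha})\|z\|=o(\|z\|).$$

The denominator in (22) is $\sigma^2\rho^2(1+o(1))$, uniformly. So (22) equals $(1+o(1))\|z\|^2/\sigma^2$. Both properties of the model hold, which proves (21).

It remains to take the supremum over $r_*$. We have $\sigma^2(r)=(n^{-1}+N^{-1})(1-\kappa+\kappa\|r\|^2)$, and it suffices to argue along subsequences on which $\kappa$ converges. Along such a subsequence, a fixed $r\in\mathcal W$ attains the supremum in $\Psi_{n,N}$ up to an arbitrarily small relative error. Replace it by a Fejér mean of high order, mixed with a small proportion of the constant 1. This gives an admissible $r_*$ with $|r_*|_\alpha\le|r|_\alpha$ and with $\|r_*\|$ arbitrarily close to $\|r\|$. Hence (21) implies (a). □

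*4.5.3. Proof of (b).* Let $X_0$ be uniform and $t=\sum\vartheta_a\varphi_a$. Let $\Theta$ be smooth, with $\Theta(x)=x$ for $|x|\le\varepsilon/10$, $|\Theta|\le\varepsilon/5$ and $0\le\Theta'\le1$. Give $X$ the density

$$f=1+\Theta(t)-\int\Theta(t)\ge1-2\varepsilon/5.$$

Then $\|\dot f\|\le\|z\|$, so the information in the direction $z$ is at most $(1+\varepsilon)n\|z\|^2$.

Hoeffding's inequality gives $\mathbb P(|t(u)|>\varepsilon/20)\le2\exp(-cK^{2\alpha})$ for each $u$. Also $\|t'\|_\infty\le CK^2$. A union bound on a grid of mesh $K^{-3}$ shows that $\|t\|_\infty\le\varepsilon/10$ with probability tending to 1. On this event $f=r^\vartheta$. Thus (21) holds, and this is (b). □

*4.5.4. Proof of (c).* Fix $\varepsilon\in(0;1)$ and $x>0$. For $w$ small enough, there is a smooth function $H$ with compact support in $(0;1)$ such that

$$0\le H\le1,\qquad H=1\text{ on }[1/2-2w;1/2+2w],\qquad I:=\int H'^2\le4+\varepsilon.$$

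Let $\chi$ be smooth, even and supported in $[-w;w]$, with $\int\chi^2=2$. Put

$$\nu=x\sqrt N,\qquad a=(1-\varepsilon)L\nu^{-\alpha},\qquad s(u)=a\,\chi(u-1/2)\sin(\nu(u-1/2)).$$

Then $\int s=0$, $\|s\|\sim a$ and $\|s'\|\sim a\nu$. By Hölder's inequality, $|s|_\alpha\le\|s\|^{1-\alpha}\|s'\|^\alpha=(1-\varepsilon+o(1))L$.

Let $X$ have density $1+s$. For small $\tau$, let $X_0=U-\tau H(U)$, with $U$ uniform. By the support conditions, the relative density is

$$r^\tau(u)=\big(1+s(u-\tau H(u))\big)\big(1-\tau H'(u)\big)=1-\tau H'(u)+s(u-\tau).$$

For each fixed $t\in\mathbb R$ and $\tau=t/\sqrt N$, it belongs to $\mathcal W$ when $N$ is large.

Let $\psi(u)=\chi(u-1/2)e^{\mathrm i\nu(u-1/2)}$. Its real and imaginary parts are orthogonal, and their norms tend to 1. So $|\int h\psi|\le(1+o(1))\|h\|$, uniformly over real functions $h$. Since $H'\psi=0$, a direct computation gives

$$\int(r^{t/\sqrt N}-1)\psi=\mathrm ia\,\big(e^{\mathrm ixt}+o(1)\big).$$

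Given estimators $\tilde r$, project $(\mathrm ia)^{-1}\int(\tilde r-1)\psi$ on the unit disc, and let $\hat z$ be the conditional expectation of the result given the reference sample. This is a statistic, because the law of $X$ does not depend on $\tau$. By Jensen's inequality, for each fixed $t$,

$$\mathbb E_t|\hat z-e^{\mathrm ixt}|^2\le(1+o(1))\,a^{-2}\sup_{\mathcal W}\mathbb E\|\tilde r-r\|^2+o(1).\tag{23}$$

The densities of $X_0$ form a smooth positive family which does not depend on $N$. At $\tau=0$ its score is $H'$ and its information is $I$, so it is locally asymptotically normal. Every subsequence has a further subsequence along which $\hat z$ and the normalized score converge jointly in law under $t=0$. By Le Cam's third lemma, $\hat z$ then converges in law under every $t$. By van der Vaart (1998, Theorem 7.10), the limit laws are those of a randomized statistic based on one observation from $\mathcal N(t,1/I)$. Since $\hat z$ is bounded, the left side of (23) converges to the risk of this statistic.

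In the limit experiment, put the prior $\mathcal N(0,v)$ on $t$. The posterior is Gaussian with variance $(I+1/v)^{-1}$, so the Bayes risk for estimating $e^{\mathrm ixt}$ is $1-\exp(-x^2/(I+1/v))$. Letting $v\to\infty$, we deduce from (23) that

$$\liminf N^\alpha\,\mathcal R(\mathcal W)\ge(1-\varepsilon)^2L^2x^{-2\alpha}\big(1-e^{-x^2/I}\big).$$

The supremum of the right side over $x$ is $(1-\varepsilon)^2c_\alpha L^2I^{-\alpha}$. Letting $\varepsilon\to0$ proves (c). □
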